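\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bet}{\mathrm{Beta}}

\title{A Short Proof of the Suboptimality of\\ Thompson Sampling in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Combes proved that Thompson Sampling (TS), with Bernoulli rewards and a uniform prior, can have regret exponential in the dimension on a linear combinatorial semi-bandit. We give a short, self-contained proof of their theorem, with a larger exponent and a weaker hypothesis. The Thompson samples of a learner who always plays the same decision are independent across items, without any conditioning on the rewards. One application of Markov's inequality and one union bound therefore suffice. The same method gives a short proof of their small gap bound and of their almost linear bound on the minimax regret.
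\end{abstract}

\section{Introduction}

A linear combinatorial semi-bandit consists of $d$ items, a set of decisions $\cX\subset\{0,1\}^d$ and an unknown vector $\theta\in[0,1]^d$. In round $t$, item $i$ has a reward $Z_i(t)\sim\mathrm{Bernoulli}(\theta_i)$, and all these rewards are independent. The learner picks $x(t)\in\cX$, sees $Z_i(t)$ for the items with $x_i(t)=1$, and earns $x(t)^\top Z(t)$. Its regret after $T$ rounds is
\[
R(T,\theta)=T\max_{x\in\cX}\theta^\top x-\sum_{t=1}^T\EE\,\theta^\top x(t).
\]
Thompson Sampling (TS) plays the best decision for a parameter drawn from the current posterior. The main theorem of Zhang and Combes \cite[Theorem 1]{zc21} says that two disjoint decisions of size $m=d/2$ are enough to make its regret exponential in $d$.

\medskip
{\bf Our contribution.} We give a simpler proof of that theorem.

(i) We prove it in full, with a better exponent and for a wider range of parameters (Theorem~\ref{th:main}). The proof bounds two moments of one random variable, applies Markov's inequality and takes a union bound. It never controls the empirical means, and it quotes no concentration theorem.

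(ii) By the same method we prove a small gap bound (Theorem~\ref{th:small}) and a minimax bound (Corollary~\ref{co:minimax}). They imply \cite[Theorem 2]{zc21} and the lower bounds of \cite[Corollary 3]{zc21}. This part is not needed for (i).

\medskip
{\bf Related work.} TS was introduced in \cite{thompson}. Its regret in combinatorial semi-bandits was bounded from above in \cite{wc18,perrault}, in both cases with an additive term exponential in the size of a decision. Wang and Chen \cite{wc18} showed with a non-linear example that such a term cannot be removed in general. In their example the sampled value of the suboptimal decision is constant. With linear rewards that value is random and is correlated from round to round, and this is the case settled in \cite{zc21}. The later paper \cite{zc24} quotes the lower bound and gives a Gaussian variant of TS with polynomial regret.

The only earlier proof of the linear lower bound that we know is the one in \cite{zc21}. It first shows that, with constant probability, the empirical mean of the suboptimal decision stays above a threshold forever. This uses Hoeffding's inequality and a union bound over sample sizes. It then conditions on that event and on the past decisions, applies Hoeffding's inequality again, multiplies the conditional probabilities, and tunes the threshold. Table~\ref{tab:compare} compares the two arguments.

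\begin{table}[ht]
\centering
\caption{The two proofs. Items of the suboptimal decision have mean $\frac12+a$.}
\label{tab:compare}
\begin{tabular}{l|c|c}
 & \cite[Theorem 1]{zc21} & Theorem~\ref{th:main}\\ \hline
Control of empirical means & uniform in time & none\\
Tail bounds & two & one\\
Conditioning on past decisions & every round & none\\
Hypothesis & $a>1/\sqrt m$ & $a>0$\\
Exponent & $\frac29m(a-1/\sqrt m)^2$ & $\frac14ma^2$
\end{tabular}
\end{table}

Several of our ingredients are borrowed. The instance is that of \cite{zc21}, and the plan of counting the rounds before the first optimal play comes from \cite{wc18,zc21}. Drawing the rewards in advance is a standard device, used for instance in \cite[Section 2.2]{bhss} to study failures of greedy algorithms. The quadratic bound on the exponential is the classical step behind Bernstein's inequality. The proof of Theorem~\ref{th:small} also reuses two devices of \cite{zc21}: conditioning on an initial run of successes, which appears there for forced exploration, and splitting an $m$-th power by convexity. What we add is the observation that the rewards and the posterior draws can be handled in a single tail bound.

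\section{Model}

\subsection{TS}

Let $A_i(t)$ and $B_i(t)$ count the ones and the zeros seen on item $i$ before round $t$. TS with a uniform prior draws
\[
V_i(t)\sim\Bet(A_i(t)+1,B_i(t)+1),\qquad i=1,\dots,d,
\]
independently given the past, and plays a maximizer of $x\mapsto V(t)^\top x$ over $\cX$.

\subsection{The Set of Two Paths}

Throughout, $d=2m$ and the decision set is $\cX^p=\{x^1,x^2\}$, where $x^1$ consists of items $1,\dots,m$ and $x^2$ of items $m+1,\dots,d$. The gap $\Delta=\theta^\top(x^1-x^2)$ is positive, so that
\[
R(T,\theta)=\Delta\sum_{t=1}^T\PP(x(t)=x^2).
\]
We write $\theta^\Delta$ for the parameter studied in \cite{zc21}. It equals $1$ on the items of $x^1$ and $1-\Delta/m$ on those of $x^2$.

\section{Main Results}

This section states the bounds and explains the method. The appendix contains the complete proofs.

\subsection{Linear Combinatorial Bandits}

\begin{thm}\label{th:main}
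Suppose that every item of the suboptimal decision $x^2$ has mean $\frac12+a$, with $a>0$. Then for all $m\ge1$ and $T\ge1$, TS on $\cX^p$ satisfies
\[
R(T,\theta)\ge\frac\Delta4\min\big(T,\,e^{ma^2/4}\big).
\]
In particular, if $\frac\Delta m+\frac1{\sqrt m}<\frac12$, then the bound of \cite[Theorem 1]{zc21} holds:
\begin{equation}\label{eq:original}
R(T,\theta^\Delta)\ge\frac{\Delta}{4p_\Delta}\big(1-(1-p_\Delta)^{T-1}\big),
\end{equation}
where $p_\Delta=\exp\big\{-\frac{2m}9\big(\frac12-\frac\Delta m-\frac1{\sqrt m}\big)^2\big\}$.
\end{thm}

Imagine a learner who draws Thompson samples but ignores them and always plays $x^2$. TS agrees with this learner until the samples first favour $x^1$. Since the imagined learner does not adapt, its items evolve independently. In each round, the sampled advantage of $x^1$ is therefore a sum of $m$ bounded i.i.d.\ variables, and from the second round on their mean is at most $-a/3$. Each such round favours $x^1$ with exponentially small probability. Different rounds are dependent, but this does not matter for a union bound.

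\begin{rem}
Hoeffding's inequality would bound that probability at once by $e^{-ma^2/9}$. We use a second moment only to improve the constant. The constant $1/9$, rather than $2/9$, is also what Hoeffding's inequality gives in its second application in \cite{zc21}, since the sum there has $2m$ terms. Theorem~\ref{th:main} shows that \eqref{eq:original} is nevertheless correct as stated.
\end{rem}

\subsection{Linear Combinatorial Bandits: Small Gap Regime}

When the gap is small, the samples for $x^2$ approach $1$ and late rounds are much less likely to favour $x^1$. Using a larger parameter in Markov's inequality captures this.

\begin{thm}\label{th:small}
There is a universal constant $c>0$ such that, for all $m\ge2$, $0<\Delta\le\frac12$ and $T\ge1$, TS on $\cX^p$ satisfies
\[
R(T,\theta^\Delta)\ge c\,\Delta\min\Big(T,\Big(\frac m{4\Delta}\Big)^m\Big).
\]
\end{thm}

\begin{cor}\label{co:minimax}
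For all $m\ge2$ and $T\ge1$, TS on $\cX^p$ satisfies
\[
\max_{\theta\in[0,1]^d}R(T,\theta)\ge\frac c4\min\big(T,\,mT^{1-2/d}\big).
\]
\end{cor}

Our value of $c$ is very small, and we have not tried to optimize it. Appendix~\ref{sec:forms} converts these two bounds into the forms stated in \cite{zc21}, whose universal constants are unspecified.

\section{Conclusion}

The exponential regret of TS on two paths follows from one tail bound for an i.i.d.\ sum, once the rewards are averaged together with the posterior draws. The small gap and minimax bounds follow from a second estimate of the same moment generating function. We have not revisited the results of \cite{zc21} on forced exploration or non-linear rewards.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

\paragraph{A learner who always plays $x^2$.}
Draw in advance all the rewards $Z_i(t)$ and, independently, i.i.d.\ variables $U_i(t)$ uniform on $[0,1]$. Let TS take for $V_i(t)$ the $U_i(t)$-quantile of its Beta law. Let $W_i(t)$ be the sample obtained in the same way by a learner who always plays $x^2$. Thus $W_i(t)=U_i(t)$ for $i\le m$, while for $i>m$ it is the $U_i(t)$-quantile of
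\[
\Bet\big(S_i(t)+1,\,t-S_i(t)\big),\qquad S_i(t)=\sum_{s<t}Z_i(s).
\]
Each $W_i(t)$ is a function of variables of item $i$ only, so $W_1(t),\dots,W_d(t)$ are independent. Let
\[
\cE_t=\Big\{\sum_{i=1}^m\big(W_i(t)-W_{m+i}(t)\big)\ge0\Big\},
\]
and let $\cB_t$ be the event that none of $\cE_1,\dots,\cE_t$ occurs. On $\cB_t$, induction gives $V(s)=W(s)$ and $x(s)=x^2$ for all $s\le t$. Hence
\begin{equation}\label{eq:regret}
R(T,\theta)\ge\Delta\sum_{t=1}^T\PP(\cB_t).
\end{equation}

\paragraph{One round.}
Fix $t\ge2$. The $m$ summands in $\cE_t$ are independent copies of $X=U-W\in[-1,1]$, where $U=U_1(t)$ and $W=W_{m+1}(t)$. Since $\EE W=\frac{(t-1)(1/2+a)+1}{t+1}$, we have
\[
\EE X=-\frac{t-1}{t+1}\,a,\qquad \EE X^2=\frac1{12}+\EE\big(W-\tfrac12\big)^2 .
\]
If $t\ge3$, then $\EE X\le-\frac a2$ and $\EE X^2\le\frac1{12}+\frac14=\frac13$. If $t=2$, then $\EE X=-\frac a3$ and $\EE X^2=\frac16$, because $(w-\frac12)^2$ has mean $\frac1{12}$ under both possible posterior densities, $2w$ and $2(1-w)$. In either case
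\[
\EE X+a\,\EE X^2\le-\frac a6 .
\]
For $|y|\le\frac34$, the bound $k!\ge2\cdot3^{k-2}$ gives $e^y\le1+y+\frac{y^2}2\sum_{j\ge0}4^{-j}=1+y+\frac23y^2$. Take $\lambda=\frac{3a}2\le\frac34$. Then
\[
\EE e^{\lambda X}\le1+\lambda\big(\EE X+a\,\EE X^2\big)\le1-\frac{a^2}4,
\]
and Markov's inequality gives
\[
\PP(\cE_t)\le\big(\EE e^{\lambda X}\big)^m\le q,\qquad q=e^{-ma^2/4}.
\]

\paragraph{All rounds.}
The event $\cE_1$ has probability $\frac12$ by symmetry. It depends only on the variables $U_i(1)$, which no later $\cE_t$ involves. A union bound over rounds $2,\dots,t$ thus gives $\PP(\cB_t)\ge\frac12(1-(t-1)q)$. Let $K=\min(T,\lceil1/q\rceil)$, so that $(K-1)q\le1$. By \eqref{eq:regret},
\[
R(T,\theta)\ge\frac\Delta2\sum_{t=1}^K\big(1-(t-1)q\big)
=\frac{\Delta K}2\Big(1-\frac{(K-1)q}2\Big)\ge\frac{\Delta K}4 .
\]
This is the first claim. For \eqref{eq:original}, we have $a=\frac12-\frac\Delta m>\frac1{\sqrt m}$, so $p_\Delta\ge q$ and
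\[
\frac{1-(1-p_\Delta)^{T-1}}{p_\Delta}\le\min\Big(T-1,\frac1{p_\Delta}\Big)\le K.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:small}}

We keep $W_i(t)$, $S_i(t)$, $\cE_t$ and $\cB_t$ from Appendix~\ref{sec:proofmain}. Set $\delta=\Delta/m$, $L=(4\delta)^{-m}$ and $N=1200$. As $m\ge2$, this choice of $N$ ensures
\begin{equation}\label{eq:N}
\sum_{n\ge N}\Big(\frac{24}n\Big)^m\le\frac{24^2}{N-1}\le\frac12 .
\end{equation}

\paragraph{The first $N$ rounds.}
With probability $(1-\delta)^{mN}\ge(1-\Delta)^N\ge2^{-N}$, all the rewards of the items of $x^2$ in rounds $1,\dots,N$ equal $1$. In that case $W_i(t)=U_i(t)^{1/t}\ge U_i(t)$ for $i>m$ and $t\le N$. So, given this run of successes, $\cE_1,\dots,\cE_N$ are independent and each has probability at most $\frac12$. Let $\cG$ be the event that both the run and $\cB_N$ occur. Then $\PP(\cG)\ge4^{-N}$.

\paragraph{One later round.}
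Fix $t=n+1$ with $n\ge N$. All laws and expectations in this step are conditional on $\cG$. This event involves only variables of the first $N$ rounds, and it fixes those on which $W(t)$ depends. Hence $W_1(t),\dots,W_d(t)$ remain independent. The summands in $\cE_t$ are independent copies of
\[
X=Y-(1-U),\qquad U=U_1(t),\quad Y=1-W_{m+1}(t).
\]
The number of failures $F=n-S_{m+1}(t)$ is $\mathrm{Binomial}(n-N,\delta)$, and given $F$ the law of $Y$ is $\Bet(F+1,n-F+1)$. Therefore
\[
\EE(Y^k\mid F)=\prod_{j=0}^{k-1}\frac{F+1+j}{n+2+j}\le\frac{k!}{n^k}\binom{F+k}k .
\]
Summing the exponential series gives $\EE(e^{\lambda Y}\mid F)\le(1-\lambda/n)^{-F-1}$ for $0<\lambda<n$. Also $\EE e^{-\lambda(1-U)}\le1/\lambda$. Choose $u=\frac1{n\delta+2}$ and $\lambda=\frac{nu}{1+u}$, so that $(1-\lambda/n)^{-1}=1+u$. Then
\[
\EE e^{\lambda X}\le\frac{\EE(1+u)^{F+1}}\lambda
\le\frac{(1+u)^2(1+\delta u)^n}{nu}
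\le\frac{e^{(2+n\delta)u}}{nu}
=e\Big(\delta+\frac2n\Big).
\]
By Markov's inequality and the convexity of $y\mapsto y^m$ on $[0,\infty)$,
\[
\PP(\cE_{n+1}\mid\cG)\le\Big(3\delta+\frac6n\Big)^m
\le\frac34(4\delta)^m+\frac14\Big(\frac{24}n\Big)^m .
\]

\paragraph{All rounds.}
Let $t\le\lceil L\rceil$. There are at most $L$ integers $n$ with $N\le n<t$. A union bound and \eqref{eq:N} give $\PP(\cB_t\mid\cG)\ge1-\frac34-\frac18=\frac18$. With $c=4^{-N}/8$ we obtain
\begin{equation}\label{eq:survive}
\PP(\cB_t)\ge c\qquad\text{for all }t\le\lceil L\rceil,
\end{equation}
and the theorem follows from \eqref{eq:regret}. \qed

\subsection{Proof of Corollary~\ref{co:minimax}}

Apply Theorem~\ref{th:small} with $\Delta=\frac14\min(1,mT^{-1/m})$. For this choice $(m/(4\Delta))^m\ge T$, so the regret is at least $c\Delta T$. \qed

\subsection{The Original Forms of the Small Gap Bounds}\label{sec:forms}

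Theorem 2 of \cite{zc21} asserts that there are universal constants $C_2,C_3>0$ such that, for $m\ge5$, $\Delta\le\frac16$ and $T\ge T_0=C_2m^2\ln m$,
\begin{equation}\label{eq:original2}
R(T,\theta^\Delta)\ge\frac\Delta4\cdot\frac{1-(1-p_\Delta)^{T_0-1}}{p_\Delta}
+C_3\Delta\,\frac{(1-g)^{T_0}-(1-g)^{T-T_0+1}}{g},
\end{equation}
where $g=(2\Delta)^m/m!$. We check this with $C_2=1$ and $C_3=c/4$.

Let $k=\lfloor T_0\rfloor$. In the stated range, $\frac\Delta m+\frac1{\sqrt m}<\frac12$ and $L\ge(3m/2)^m\ge2k$. Use Theorem~\ref{th:main} for the first $k$ rounds and \eqref{eq:survive} for the later ones:
\[
R(T,\theta^\Delta)\ge\frac\Delta4\min\Big(k,\frac1{p_\Delta}\Big)+c\Delta\min\Big(T-k,\frac L2\Big).
\]
Since $T_0-1\le k$, the first term is at least the first term of \eqref{eq:original2}. The inequality of arithmetic and geometric means gives $(m-1)!\le(m/2)^{m-1}$, and so $1/g\le2L$. Hence
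\[
\frac{(1-g)^{T_0}-(1-g)^{T-T_0+1}}g\le\frac{(1-g)^k-(1-g)^T}g\le\min(T-k,2L).
\]
The right side is at most $4\min(T-k,L/2)$, which proves \eqref{eq:original2}.

Corollary 3 of \cite{zc21} bounds the minimax regret of TS below by a constant times $mT^{1-2/d}$ if $T>2^mm!$, and by a constant times $T$ otherwise. We have $(2m/e)^m\le2^mm!\le2m^m$. So $T\ge\frac2e\,mT^{1-2/d}$ in the first case, and $mT^{1-2/d}\ge T/2$ in the second. Both bounds therefore follow from Corollary~\ref{co:minimax}.

\end{document}
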